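# An Elementary Proof of the Multiplier Rule for Differentiable Set Functions

Claude

*Autonomous unpublished manuscript*

A short proof is given of Morris's multiplier rule for a regular local minimum of a set function on a finite atomless measure space, subject to finitely many inequality constraints. The set functions are assumed differentiable only at the minimum. Neither Liapunov's convexity theorem nor a separation theorem is used. A small set is enlarged for as long as a sum of exponentials stays below a fixed bound, and the terms of that sum then supply the multipliers.

## 1. INTRODUCTION

Morris [1] developed a theory of constrained optimization in which the unknown is a measurable set. Its basic result [1, Theorem 2.3] is a necessary condition of Kuhn–Tucker type for the following problem.

PROBLEM 1.1. Let $(X,\mathcal A,m)$ be a finite atomless measure space and let $F,G_1,\dots,G_n$ be real functions on $\mathcal A$. Minimize $F(\Omega)$ over the *feasible* sets, those with $G_i(\Omega)\le 0$ for $i=1,\dots,n$.

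The difficulty in proving such a condition is already visible for additive functions.

EXAMPLE 1.1. Take $X=[0,2]$ with Lebesgue measure, and let $a$ and $b$ be the measures of $\Omega\cap[0,1]$ and $\Omega\cap(1,2]$. Put $F(\Omega)=a-2b$ and $G_1(\Omega)=b-2a$. The empty set is feasible but is not a local minimum. However, the feasible sets which improve on it are exactly those with $a/2<b\le 2a$. They must draw on both halves of $X$ in suitable proportions.

In [1] these proportions come from Liapunov's theorem on the range of a vector measure. It is applied twice, first to show that a linearized image of the problem is convex and then to scale down an improving set. The multipliers are obtained from a separating hyperplane. The proof of Liapunov's theorem cited there [2] is that of Lindenstrauss [3], which uses weak\* compactness and the Krein–Milman theorem. The theory was later extended to functions of several sets by Corley [4]. We know of no earlier proof of the rule that dispenses with both the convexity of the range and the separation argument.

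The purpose of this paper is to give such a proof, under the hypotheses of [1]. We attach an exponential weight to the objective and to each active constraint, and choose a maximal small set for which the total weight does not exceed its initial value. No proportions have to be prescribed, and maximality says precisely that the weights are approximate multipliers. The only tools are basic properties of the integral, the inequality $e^t\le 1+t+t^2$ for $|t|\le1$, and the fact that a continuous function on a simplex attains its minimum.

The individual devices are not new. A sum of exponentials is used to prove Gordan's theorem of the alternative in [5, Section 2.2], and Lemma 2.1 below is a theorem of that type. Building a solution from small increments while controlling such a sum is familiar from packing and covering algorithms [6]. Multipliers are obtained as limits of penalty gradients by McShane [7]. The maximal set comes from the classical exhaustion argument of measure theory, and plays the part that Ekeland's principle [8] or the ordering principle of Brezis and Browder [9] plays in other problems. Our contribution is to combine these devices into a direct proof. No result from these works is needed.

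## 2. LOCAL THEORY

The setting is that of [1].

ASSUMPTION. The measure $m$ is finite, and every set of positive measure has a measurable subset of strictly smaller positive measure.

By splitting repeatedly and keeping the smaller piece, we see that a set of positive measure has subsets of arbitrarily small positive measure. All sets below belong to $\mathcal A$. We write $\chi_\Omega$ for the characteristic function of $\Omega$, $\langle f,\chi_\Omega\rangle=\int_\Omega f\,dm$, and $\rho(\Omega,\Omega')=m(\Omega\triangle\Omega')$.

DEFINITION 2.1. A set function $F$ is *differentiable* at $\Omega^*$, with *derivative* $f\in L_1(X,\mathcal A,m)$, if
$$F(\Omega)=F(\Omega^*)+\langle f,\chi_\Omega-\chi_{\Omega^*}\rangle+o(\rho(\Omega^*,\Omega))\qquad\text{as }\rho(\Omega^*,\Omega)\to0 .$$

DEFINITION 2.2. A function *separates* $\Omega^*$ if it is nonpositive a.e. on $\Omega^*$ and nonnegative a.e. on the complement. A *local minimum* of Problem 1.1 is a feasible set $\Omega^*$ such that $F(\Omega)\ge F(\Omega^*)$ for all feasible $\Omega$ sufficiently $\rho$-close to $\Omega^*$.

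LEMMA 2.1. *Let $h=(h_1,\dots,h_N)\colon X\to\mathbf R^N$ be integrable. Suppose that for every $\delta>0$ there is an $r>0$ such that*
$$\max_i\int_E h_i\,dm\ \ge\ -\delta\, mE\qquad\text{whenever } mE\le r. \tag{2.1}$$
*Then $\lambda\cdot h\ge0$ a.e. for some $\lambda$ in the simplex $S=\{\lambda\in\mathbf R^N:\lambda_i\ge0,\ \sum_i\lambda_i=1\}$.*

*Proof.* Fix $\delta>0$, take $r\le\delta$ as in (2.1), and choose $k>0$ with $e^{k\delta r}>N$. Put
$$u_i=h_i+2\delta,\qquad w_i(E)=\exp\Big(k\int_E u_i\,dm\Big),\qquad W(E)=\sum_{i=1}^N w_i(E).$$
Call $E$ *admissible* if $mE\le r$ and $W(E)\le N$. For such a set (2.1) gives $e^{k\delta\, mE}\le W(E)\le N$, so in fact $mE<r$.

There is an admissible set $E$ which is maximal up to null sets. Indeed, start from the admissible set $E_0=\varnothing$. For $j\ge1$ choose an admissible $E_j\supseteq E_{j-1}$ whose measure is within $1/j$ of the supremum over all such choices. Then $E=\bigcup_j E_j$ is admissible by dominated convergence, and any admissible $E'\supseteq E$ has $mE'\le mE+1/j$ for every $j$.

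Write $w_i=w_i(E)$. We claim that $w\cdot u\ge0$ a.e. outside $E$. If not, then for some $c>0$ the set
$$B=\{x\notin E:\ w\cdot u(x)\le -c,\ |u(x)|\le 1/c\}$$
has positive measure. For $A\subseteq B$ with $mA\le c/k$, the inequality $e^t\le1+t+t^2$, $|t|\le 1$, gives
$$W(E\cup A)=\sum_{i=1}^N w_i\exp\Big(k\int_A u_i\,dm\Big)\le W(E)-kc\,mA+N\Big(\frac{k\,mA}{c}\Big)^2 .$$
Since $mE<r$, the set $E\cup A$ is admissible when $mA$ is positive and small enough. This contradicts maximality and proves the claim.

Thus $\lambda=w/W(E)\in S$ satisfies $\lambda\cdot h\ge-2\delta$ a.e. outside $E$. Hence
$$\psi(\lambda):=\int_X\max(0,-\lambda\cdot h)\,dm\ \le\ 2\delta\, mX+\int_E|h|\,dm .$$
Because $mE<\delta$, the right side tends to zero with $\delta$. The continuous nonnegative function $\psi$ therefore has minimum value zero on $S$, and a minimizer is the required vector. Q.E.D.

THEOREM 2.2 (Multiplier rule; Morris [1, Theorem 2.3]). *Let $(X,\mathcal A,m)$ be finite and atomless, and let $\Omega^*$ be a local minimum of Problem 1.1. Suppose that $F,G_1,\dots,G_n$ are differentiable at $\Omega^*$, with derivatives $f,g^1,\dots,g^n$. Suppose also that $\Omega^*$ is regular, meaning that some $\Omega_1\in\mathcal A$ satisfies*
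$$G_i(\Omega^*)+\langle g^i,\chi_{\Omega_1}-\chi_{\Omega^*}\rangle<0,\qquad i=1,\dots,n. \tag{2.2}$$
*Then there are $\lambda_1^*,\dots,\lambda_n^*\ge0$, with $\lambda_i^*=0$ whenever $G_i(\Omega^*)<0$, such that $f+\sum_{i=1}^n\lambda_i^*g^i$ separates $\Omega^*$.*

*Proof.* Set $G_0=F-F(\Omega^*)$, $g^0=f$ and $I=\{i: 0\le i\le n,\ G_i(\Omega^*)=0\}$, so that $0\in I$. Let $h_i=(1-2\chi_{\Omega^*})g^i$. Since $\chi_{\Omega^*\triangle E}-\chi_{\Omega^*}=(1-2\chi_{\Omega^*})\chi_E$, differentiability reads
$$G_i(\Omega^*\triangle E)=G_i(\Omega^*)+\int_E h_i\,dm+o(mE),\qquad i=0,\dots,n. \tag{2.3}$$

The family $(h_i)_{i\in I}$ satisfies the hypothesis of Lemma 2.1. Otherwise, for some $\delta>0$, there would be sets $E$ of arbitrarily small positive measure with $\int_E h_i\,dm<-\delta\,mE$ for all $i\in I$. For small $mE$, (2.3) would then give $G_i(\Omega^*\triangle E)<0$ for $i\in I$. The same would hold for $i\notin I$, because there $G_i(\Omega^*)<0$ and the other two terms tend to zero. So $\Omega^*\triangle E$ would be feasible with a smaller value of $F$, contrary to local minimality.

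Lemma 2.1 now gives numbers $\lambda_i\ge0$, $i\in I$, with sum one and
$$(1-2\chi_{\Omega^*})\sum_{i\in I}\lambda_i g^i\ge0\quad\text{a.e.} \tag{2.4}$$
If $\lambda_0$ were zero, integrating (2.4) over $\Omega^*\triangle\Omega_1$ would give
$$\sum_{i\in I\setminus\{0\}}\lambda_i\langle g^i,\chi_{\Omega_1}-\chi_{\Omega^*}\rangle\ge0,$$
whereas this sum would be negative by (2.2). Hence $\lambda_0>0$. Put $\lambda_i^*=\lambda_i/\lambda_0$ for $i\in I$ and $\lambda_i^*=0$ for $i\notin I$. Then (2.4) says that $f+\sum_{i=1}^n\lambda_i^*g^i$ separates $\Omega^*$. Q.E.D.

*Remarks.* (i) Regularity is used only to show that $\lambda_0>0$. Without it, (2.4) still holds and is the Fritz John form of the rule.

(ii) As in [1], the derivatives need only be integrable, the set functions need not be continuous away from $\Omega^*$, and $L_1(X,\mathcal A,m)$ need not be separable.

## 3. CONCLUDING REMARKS

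Another natural way to avoid the full Liapunov theorem is to imitate the needle variations of optimal control [10], taking pieces of prescribed measure from sets on which the derivatives are nearly constant. That route still needs Sierpiński's theorem that an atomless measure takes all intermediate values [11], followed by a separation theorem. The usual proof of Sierpiński's theorem is itself an exhaustion argument. In Lemma 2.1 a single exhaustion produces the approximate multipliers directly, so both theorems become unnecessary.

The global results of [1, Section 3], which concern convex set functions, and the numerical methods of [1, Section 4] are separate from the rule proved here and have not been considered.
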